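\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Smart Proofs at Every Depth]{Smart Proofs at Every Depth:\\
Equilibria of the Claimer--Skeptic Game\\
with a Privately Informed Skeptic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a proof is checked by a debate with stakes, the meaning of its acceptance
depends on how rational debaters behave. Carr\'e, Gabriel, Hongler, Lacerda and
Capano studied this question for their SPRIG protocol in a two-player game of
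depth two, with a uniform prior and an uninformed Skeptic.

We solve this game at every depth, for every atomless prior of full support, and
with an arbitrary private signal for Skeptic, received at the start and
independent of Claimer's signal given the validity of the proof. As in the
original game, Claimer learns whether her proof is valid once she is questioned.
All equilibrium outcomes are obtained from one scalar equation. With an uninformed
Skeptic, the outcome is unique outside one knife-edge case. With an informed
Skeptic, uniqueness can fail, and we determine exactly which stakes, bounties and
benefits guarantee a unique entry threshold for all such priors and signals. Under
a regularity assumption, the same condition governs the uniqueness of the whole
outcome.

We also prove a sharp lower bound on the reliability of a claim accepted in any
given round, which allows both players to learn in arbitrary ways, and we bound
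the probability that a debate reaches the machine level.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Proof Verification by Debate}

A written proof omits most of its details, and a reader who doubts a step can ask
for them. The SPRIG protocol of Carr\'e, Gabriel, Hongler, Lacerda and Capano
\cite{sprig} attaches money to this exchange. Each claim carries a stake and each
question carries a bounty. After a fixed number of rounds, only a machine-checked
answer is allowed.

The main mathematical result of \cite[Section 4.2]{sprig} concerns a game between
one Claimer (she) and one Skeptic (he). It states that there is a unique Perfect
Bayesian Equilibrium (PBE), of one of three types, in which Claimer posts her proof
when her confidence exceeds a threshold. In that game at most two questions can be
asked, Claimer's confidence is uniformly distributed, and Skeptic learns nothing
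from reading the proof.

We remove these three restrictions. The last one matters most, since the protocol
is meant to collect what readers know. In \cite[Section 4.5]{sprig}, the authors
propose studying informed skeptics, report multiple equilibria in a one-period
model with costly information, and leave open the level at which debates should be
expected to end.

\subsection{Bluffing, Disputes, and Incentives}

We know of no earlier extension of this equilibrium analysis. The closest games
come from poker. Bluffing with a hand that is either a sure winner or a sure loser
is classical \cite{friedman}, and Ferguson and Ferguson \cite{ferguson} extend this
endgame to several betting rounds and to a caller with hidden information. The
round-by-round indifference behind our product formulas, and the equalizing
strategy used for Theorem \ref{thm:reliability}, are ideas from that literature.
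Similar recursions appear in the theory of reputation \cite{kreps-wilson}.

The poker endgames are zero-sum, and the distribution of hands is given. In SPRIG,
acceptance has a private value, and Claimer chooses whether to enter. The quality
of posted claims therefore responds to the scrutiny they receive. This feedback is
what can destroy uniqueness, and Theorem \ref{thm:unique} says exactly when it
does.

Among analyses of blockchain disputes, Williams and Peterson
\cite{williams-peterson} study a sequence of dispute rounds about a fact that is
common knowledge. Mamageishvili and Felten \cite{mamageishvili-felten} solve
one-shot games in which validators can learn the truth at a cost. Shi and Joo
\cite{shi-joo} give a condition on bond sizes for a recursive challenge protocol.
In our game, a dispute can last many rounds while the challenger remains unsure
who is right.

\subsection{Outline}

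\begin{itemize}
\item Section \ref{sec:game} defines the game and lists our assumptions.
\item Section \ref{sec:analysis} states the results.
\begin{itemize}
\item Section \ref{sub:solution} describes all equilibrium outcomes. It recovers
the classification of \cite{sprig}, with two corrections.
\item Section \ref{sub:unique} gives the exact criterion for uniqueness.
\item Section \ref{sub:reliability} bounds the reliability of accepted claims.
\item Section \ref{sub:termination} treats the length of debates.
\end{itemize}
\item Appendix \ref{app} contains the proofs.
\end{itemize}

\section{The Claimer--Skeptic Game}\label{sec:game}

\subsection{Model Setup}

The parameter set $\Theta$ consists of a depth $L\ge1$, stakes
$\sigma_0,\dots,\sigma_{L-1}>0$, bounties $\beta_1,\dots,\beta_L>0$, and private
benefits $B_0>0$ and $B_1,\dots,B_L\ge0$. We count rounds upwards, whereas
\cite{sprig} counts levels downwards. For $L=2$, our
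$(B_0,B_1,B_2;\sigma_0,\sigma_1;\beta_1,\beta_2)$ is their
$(B_2,B_1,B_0;\sigma_2,\sigma_1;\beta_1,\beta_0)$.

\subsubsection{Moves and Payoffs}

Let $X=1$ if Claimer's proof is valid, meaning that it can be expanded to machine
level, and let $X=0$ otherwise. Claimer either stays out, giving both players $0$,
or posts claim $0$. After claim $k<L$, Skeptic either accepts it or asks question
$k+1$. In the latter case Claimer concedes or replies with claim $k+1$. Claim $L$
is machine-checked: it can be posted only if $X=1$, and it is then accepted. Put
\[
S_k=\sigma_0+\dots+\sigma_k,\qquad T_k=\beta_1+\dots+\beta_k,\qquad W_k=B_k+T_k,
\]
with $T_0=0$. The payoffs of Claimer and Skeptic are $(W_k,-T_k)$ if claim $k$ is
accepted, and $(-S_k,S_k)$ if claim $k$ is questioned and Claimer concedes. Both
players are risk-neutral.

\subsubsection{Information}

Claimer first observes $P\in[0,1]$, where $\EE[X\mid P]=P$. The law of $P$, called
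the \emph{prior}, is any atomless law with support $[0,1]$. As in \cite{sprig}, she
learns $X$ when the first question is asked.

Before his first move, Skeptic privately observes a \emph{signal}, which is
independent of $P$ given $X$ and is otherwise arbitrary. Write $\PP_0$ and $\PP_1$
for probabilities given $X=0$ and $X=1$. The likelihood ratio
$\Lambda=d\PP_1/d\PP_0\in[0,\infty]$ of the signal is a sufficient statistic, so we
identify the signal with $\Lambda$. Conclusive evidence, $\Lambda\in\{0,\infty\}$,
is allowed. Skeptic is \emph{uninformed} if $\Lambda\equiv1$.

An \emph{equilibrium} is a Bayesian Nash equilibrium. Its \emph{outcome} is the
joint law of $X$ and the sequence of moves.

\subsection{Notation}

Let $d_k=S_k+T_k$ be the money locked after claim $k<L$. Define $\Pi_0=1$ and, for
$1\le k\le L$,
\[
\eta_k=\frac{\beta_k}{d_{k-1}},\qquad \Pi_k=\prod_{j=1}^k(1+\eta_j),\qquad
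w_k=\Pi_k-\Pi_{k-1},\qquad \omega_k=\Pi_k-1 .
\]
Define also
\[
q_k=\frac{W_k+S_{k-1}}{W_k+S_k}\quad(1\le k<L),\qquad
Q_k=\prod_{j=1}^{k-1}q_j\quad(1\le k\le L),\qquad Q_{L+1}=0 .
\]
Thus $1=Q_1>\dots>Q_L>0$. We write $b=B_0+\sigma_0$ and $t_0=B_0/b$.

If Claimer posts when $P\ge\pi$, the odds that a posted claim is invalid are
\[
O(\pi)=\frac{1}{\EE[P\mid P\ge\pi]}-1 .
\]
The function $O$ is positive, continuous and strictly decreasing on $[0,1)$, and
$O(\pi)<(1-\pi)/\pi$.

A number $s\in[0,\infty)$ is a \emph{$u$-quantile} if
$\PP_0(\Lambda<s)\le u\le\PP_0(\Lambda\le s)$. For $u\in[0,1)$, let $\lambda(u)$ be
the least $u$-quantile, so that $\lambda(0)=0$. The Neyman--Pearson curve of the
signal is $R(u)=\int_0^u\lambda$. It is convex and absolutely continuous on
$[0,1]$, and $R(u)\le u$. Finally, for $t\in[0,1]$, put
\begin{align}
U(t)&=B_0\bigl(1-R(t)\bigr)+\sum_{k=1}^LW_k\bigl(R(tQ_k)-R(tQ_{k+1})\bigr)>0,
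\label{eq:U}\\
\theta(t)&=\frac{\max\{bt-B_0,0\}}{U(t)},\qquad
\pi(t)=\frac{\theta(t)}{1+\theta(t)} .\notag
\end{align}
In equilibrium, $t$ will be the probability that an invalid initial claim is
questioned, and $U(t)$ the payoff from posting a valid one.

\section{Equilibrium Analysis}\label{sec:analysis}

\subsection{Model Solution}\label{sub:solution}

\begin{defn}
A \emph{solution} is a tuple $(t,s_1,\dots,s_L)$ such that $t\in[0,1]$, each $s_k$
is a $tQ_k$-quantile, and
\begin{equation}\label{eq:main}
O(\pi(t))=\sum_{k=1}^Lw_ks_k .
\end{equation}
With a solution we associate the numbers
\begin{equation}\label{eq:x}
x_k=\frac1{\Pi_k}\sum_{j=k+1}^Lw_js_j,\qquad 0\le k\le L .
\end{equation}
\end{defn}

\begin{thm}\label{thm:main}
For every $\Theta$, prior and signal as in Section \ref{sec:game}, a solution
exists. Each solution defines a PBE outcome as follows, and every equilibrium
outcome arises in this way.
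\begin{itemize}
\item Claimer posts if and only if $P\ge\pi^*:=\pi(t)$.
\item A valid posted claim is always defended. It receives at least $k$ questions
with probability $R(tQ_k)$, for $1\le k\le L$.
\item An invalid posted claim is questioned with probability $t$. On the path of
play, Claimer then answers question $k$ with probability $x_k/x_{k-1}$, and her
answer is questioned with probability $q_k$.
\end{itemize}
\end{thm}

When $t>0$, Skeptic asks question $k$ if $\Lambda<s_k$ and accepts if
$\Lambda>s_k$. The rates $q_k$ at which bluffs are questioned depend neither on the
prior nor on the signal. Extending the terminology of \cite{sprig}, we speak of
Type 1, 2 or 3 according as $t=1$, $0<t<1$ or $t=0$.

\begin{prop}\label{prop:uninformed}
Suppose that Skeptic is uninformed. Let $\bar W=\sum_{k=1}^L(Q_k-Q_{k+1})W_k$ and
$\bar\pi=\sigma_0/(\sigma_0+\bar W)$. If $O(0)\ne\omega_L$, the equilibrium outcome
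is unique.
\begin{itemize}
\item Type 1: if $\omega_L\le O(\bar\pi)$, then $t=1$ and $\pi^*=\bar\pi$.
\item Type 2: if $O(\bar\pi)<\omega_L<O(0)$, then $\pi^*=O^{-1}(\omega_L)$ and
\[
t=\frac{B_0}{B_0+(1-\pi^*)\sigma_0-\pi^*\bar W}.
\]
\item Type 3: if $O(0)<\omega_L$, then $t=\pi^*=0$.
\end{itemize}
If $O(0)=\omega_L$, then $\pi^*=0$ and the equilibrium values of $t$ form the
interval $[0,t_0]$. Whenever $t>0$, we have $x_k=\Pi_L/\Pi_k-1$ for $k\ge1$, and
also for $k=0$ if $t<1$.
\end{prop}

\begin{rem}
For $L=2$ and a uniform prior, this gives the three types of \cite{sprig}, with two
corrections. First, uniqueness fails when $\omega_2=1$. Second, the boundaries
between the types and the Type 2 threshold change. The function $\phi$ in the
appendix of \cite{sprig} counts Skeptic's loss from asking the last question about
a valid claim, but omits his gain from asking it about an invalid one. It therefore
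compares $O(\pi^*)$ with $\omega_2+q_1\beta_2/\sigma_0$ instead of $\omega_2$. In
the test for Type 3, $\phi$ should also be evaluated at the belief $1/2$ instead of
$0$.
\end{rem}

\subsection{An Exact Criterion for Uniqueness}\label{sub:unique}

A Claimer with a valid proof can profit from being questioned. If Skeptic is
informed, the extra questions that come with closer scrutiny may fall mostly on
valid claims. Scrutiny can then attract less confident claimers, whose presence
justifies the scrutiny. The next theorem identifies the parameters that exclude the
resulting multiplicity. For $1\le m\le L$, put
\[
V_m=\sum_{k=1}^{m-1}(Q_k-Q_{k+1})W_k,\qquad
G_m=\sum_{k=1}^mQ_k(W_k-W_{k-1}).
\]

Call a prior and a signal \emph{regular} if the support of $\Lambda$ under $\PP_0$
is an interval, possibly a point, and $O(0)$ is not of the form $\sum_kw_ka_k$ with
every $a_k$ an atom of $\Lambda$ under $\PP_0$. The second requirement excludes at
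most countably many values of $\EE[P]$, and none if $\Lambda$ has no atoms.

\begin{thm}\label{thm:unique}
For every $\Theta$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every prior and signal, all equilibria have the same entry threshold
$\pi^*$.
\item[(b)] For every regular prior and signal, the equilibrium outcome is unique.
\item[(c)] There is $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:crit}
G_m\le b\Bigl(\alpha\,\omega_m+(1-\alpha)\frac{V_m}{\sigma_0}\Bigr)
\qquad\text{for }m=1,\dots,L .
\end{equation}
\end{enumerate}
\end{thm}

Condition (c) consists of $L$ linear inequalities in one unknown. It often reduces
to a single inequality that does not involve the depth.

\begin{cor}\label{cor:simple}
The conditions of Theorem \ref{thm:unique} hold if
$\max_{k\ge1}B_k\le B_0(1+\beta_1/\sigma_0)$, and fail if
$B_1>B_0(1+\beta_1/\sigma_0)$. In particular, when $B_k\le B_1$ for all $k\ge1$,
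they are equivalent to
\[
\frac{B_1}{B_0}\le1+\frac{\beta_1}{\sigma_0}.
\]
\end{cor}

So if no later acceptance carries a larger private benefit than immediate
acceptance, (a) and (b) hold at every depth, for all stakes and bounties. For the
baseline parameters of \cite[Section 4.4]{sprig}, where $B_0=10$, $B_1=B_2=40$ and
$\beta_1=5$, they hold exactly when $\sigma_0\le5/3$. For larger stakes, a free
signal can already produce several equilibria.

\subsection{Reliability of Accepted Claims}\label{sub:reliability}

An observer of the protocol sees $\Theta$ but not what the players know. In this
subsection only, we keep the moves and payoffs and drop the assumptions on
information. Both players may receive arbitrary correlated signals in any round,
Claimer need never learn $X$, and Skeptic may have the option to buy signals. Let
$\mathbf A_k$ be the event that the game ends with the acceptance of claim $k$.

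\begin{thm}\label{thm:reliability}
Let Claimer use any strategy, and let Skeptic use a best response to it. Whenever
$\PP(\mathbf A_k)>0$,
\[
\PP(X=1\mid\mathbf A_k)\ \ge\ \frac{\Pi_k}{\Pi_L}
=\prod_{j=k+1}^L\frac{d_{j-1}}{d_{j-1}+\beta_j}.
\]
For every $\Theta$ there is a prior for which the equilibrium with an uninformed
Skeptic attains equality for all $k=0,\dots,L$.
\end{thm}

\subsection{Termination in Deep Protocols}\label{sub:termination}

We return to the model of Section \ref{sec:game}. Fix infinite sequences of stakes,
bounties and benefits, with bounded benefits, and truncate them at depth $L$.

\begin{cor}\label{cor:deep}
Let $E=\sum_{k\ge1}\beta_k/d_{k-1}$.
\begin{itemize}
\item Suppose that $E=\infty$. Fix a prior and a signal with $\Lambda$ bounded away
from $0$. For all large $L$, every equilibrium is of Type 3: all claims are posted
and none is questioned.
\item Suppose that $E<\infty$. In every equilibrium, an accepted claim is valid
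with probability at least $e^{-E}$, and a posted claim receives at least $k$
questions with probability at most $C/d_{k-1}$. Here $C$ does not depend on $k$,
$L$, the prior or the signal.
\end{itemize}
If Skeptic is uninformed and $t>0$, a questioned valid claim reaches the machine
level with probability $Q_L\ge\sigma_0/d_{L-1}$.
\end{cor}

Constant stakes and bounties fall in the first case, so that adding levels
eventually stops all verification. With $\beta_k=\beta$ and $\sigma_k=2^k\sigma$,
reliability is at least $e^{-2\beta/\sigma}$ at every depth. The expected number of
questions is then bounded, and the probability of reaching the machine level is at
most a constant times $2^{-L}$. The price is a large stake in the rare long
debates.

\subsection{Discussion}

Our game keeps two simplifications of \cite{sprig}: there is one Skeptic, and the
debate follows one chain of questions. We prove nothing about competing skeptics or
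about the choice of which lemma to question. Apart from Theorem
\ref{thm:reliability}, the results also assume that Skeptic receives his signal
once and for free, and that Claimer learns $X$ at the first question.

\section{Conclusion}

The threshold structure found in \cite{sprig} persists at every depth and with a
privately informed Skeptic. Uniqueness of the threshold persists for all priors and
signals of our model exactly when \eqref{eq:crit} is feasible. This criterion, the
reliability bound and the bound on the length of debates depend only on $\Theta$,
so a designer can use them without knowing how well proofs are read.

\appendix

\section{Game-Theoretic Analysis}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\lambda_-$ be the least point of the support of $\Lambda$ under $\PP_0$. The
$0$-quantiles form the interval $[0,\lambda_-]$. Put
$v_k=w_k/\beta_k=\Pi_{k-1}/d_{k-1}$.

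\begin{lem}\label{lem:v}
The sequence $(v_k)$ is decreasing. If $B_j\le\bar B$ for all $j\ge1$, then
\[
\sigma_0v_k\le Q_k\le\Bigl(1+\frac{\bar B}{\sigma_0+\beta_1}\Bigr)\sigma_0v_k,
\qquad 1\le k\le L .
\]
\end{lem}

\begin{proof}
Let $c_j=d_{j-1}+\beta_j$. Then $v_1=1/\sigma_0$ and $v_{j+1}/v_j=c_j/d_j<1$, while
$q_j=(B_j+c_j)/(B_j+d_j)$ increases with $B_j$. Since $c_{j+1}>d_j$,
\[
1\le\frac{Q_k}{\sigma_0v_k}\le\prod_{j=1}^{k-1}\frac{1+\bar B/c_j}{1+\bar B/d_j}
\le1+\frac{\bar B}{c_1}.\qedhere
\]
\end{proof}

\subsubsection{Reduction of the Payoffs}

Consider an equilibrium. Claimer never concedes a valid claim on the path of play,
since defending it to the end gives a positive payoff. Make her defend it off the
path as well. This preserves the outcome and can only lower the payoff of Skeptic's
deviations, so we still have an equilibrium. Posting is worth at least
$P\min_kW_k-(1-P)\sigma_0$, so she posts when $P$ is close to $1$. It therefore
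suffices to consider profiles in which valid claims are always defended and posting
has positive probability.

In such a profile, let $N\in\{0,\dots,L\}$ be the number of questions that Skeptic
is prepared to ask. Let $M\in\{0,\dots,L-1\}$ be the last claim that Claimer is
prepared to post if $X=0$. An invalid claim is accepted in round $N$ if $N\le M$,
and is conceded after claim $M$ otherwise. Define
\[
z_k=\PP_0(N\ge k),\qquad t=z_1,\qquad
x_k=\frac{\PP(\text{post},\,X=0,\,M\ge k)}{\PP(\text{post},\,X=1)} .
\]
We have $0<x_0<\infty$ and $x_L=0$. Define real numbers $s_1,\dots,s_L$ by
\begin{equation}\label{eq:s}
x_{k-1}-(1+\eta_k)x_k=\eta_ks_k .
\end{equation}
After multiplication by $\Pi_{k-1}$, these relations are seen to be equivalent to
\eqref{eq:x}.

Given $\Lambda<\infty$, Skeptic's payoff from $N=n$ is a positive multiple,
independent of $n$, of
\[
J(n)=-(\Lambda+x_n)T_n+\sum_{m<n}(x_m-x_{m+1})S_m .
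\]
By \eqref{eq:s},
\begin{equation}\label{eq:J}
J(n)-J(n-1)=d_{n-1}x_{n-1}-(d_{n-1}+\beta_n)x_n-\beta_n\Lambda
=\beta_n(s_n-\Lambda).
\end{equation}
If $\Lambda=\infty$, his only best response is $N=0$.

Given $X=0$, Claimer's payoff from posting with $M=m$ is
$A(m)=\sum_{n\le m}(z_n-z_{n+1})W_n-z_{m+1}S_m$. Hence
\begin{equation}\label{eq:A}
A(0)=B_0-bt,\qquad A(m)-A(m-1)=(W_m+S_m)(q_mz_m-z_{m+1}).
\end{equation}

Finally, by the definitions of $\Lambda$ and $R$,
\begin{equation}\label{eq:NP}
\{\Lambda<s_k\}\subset\{N\ge k\}\subset\{\Lambda\le s_k\}
\quad\Longrightarrow\quad \PP_1(N\ge k)=\EE_0[\Lambda;N\ge k]=R(z_k).
\end{equation}

\subsubsection{Equilibria of Types 1 and 2}

Take an equilibrium with $t>0$, and let $K\le L-1$ be the largest index with
$x_K>0$. Say that $m$ is \emph{used} if $x_m>x_{m+1}$. Every used index maximizes
$A$, and $K$ is used.

\emph{Step 1: if $n\le K$ and $z_{n+1}>0$, then $n$ is used.} Otherwise, let $m$ be
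the least used index above $n$. Then $x_n=\dots=x_m>0$, so \eqref{eq:s} gives
$s_k=-x_k<0$ for $n<k\le m$. By \eqref{eq:J}, Skeptic almost never chooses
$N\in\{n+1,\dots,m\}$. Thus $z_{n+1}=\dots=z_{m+1}$, and
$A(m)-A(n)=-z_{n+1}(S_m-S_n)<0$. This contradicts the optimality of $m$.

\emph{Step 2: the questioning rates.} If $n\le L-2$ is used, then $A(n+1)\le A(n)$,
so $z_{n+2}\ge q_{n+1}z_{n+1}$ by \eqref{eq:A}. Starting from $z_1>0$ and
alternating this observation with Step 1, we find that $0,\dots,K$ are all used.
Hence $A(0)=\dots=A(K)$, and
\begin{equation}\label{eq:z}
z_k=tQ_k\quad(1\le k\le K+1),\qquad z_{K+2}\ge tQ_{K+2}\quad\text{if }K+2\le L .
\end{equation}

\emph{Step 3: Skeptic's thresholds.} For $1\le n\le K$, \eqref{eq:z} gives
$\PP_0(N=n)>0$. So $n$ maximizes $J$ for some finite $\Lambda$, and \eqref{eq:J}
yields $s_n\ge\Lambda\ge s_{n+1}$. By \eqref{eq:s}, $s_{K+1}>0$ and $s_k=0$ for
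$k\ge K+2$. The sequence $(s_k)$ is therefore nonnegative and nonincreasing, and
\eqref{eq:J} forces the inclusions in \eqref{eq:NP}, almost surely, for every $k$.

For $k\le K+1$, it follows that $s_k$ is a $tQ_k$-quantile and that
$\PP_1(N\ge k)=R(tQ_k)$. For $k\ge K+2$, we have
$tQ_k\le z_{K+2}\le\PP_0(\Lambda=0)$. So $s_k=0$ is again a $tQ_k$-quantile, and
$\PP_1(N\ge k)=0=R(tQ_k)$.

\emph{Step 4: entry.} Posting is worth $U(t)$ if $X=1$, and $A(0)=B_0-bt$ if $X=0$.
Claimer thus posts exactly when $PU(t)+(1-P)(B_0-bt)\ge0$, up to a null set. This
means $P\ge\pi(t)$. Hence $x_0=O(\pi(t))$, which is \eqref{eq:main} by
\eqref{eq:x}. We have obtained a solution, and the outcome is the stated one.

\subsubsection{Equilibria of Type 3}

Take an equilibrium with $t=0$. Then $N=0$ almost surely under $\PP_0$. The same
holds under $\PP_1$, by absolute continuity on $\{\Lambda<\infty\}$ and by
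optimality on $\{\Lambda=\infty\}$. Posting is worth $B_0>0$, so Claimer always
posts and $x_0=O(0)$.

The choice $N=0$ is optimal for values of $\Lambda$ arbitrarily close to
$\lambda_-$. By \eqref{eq:J}, all partial sums of $\beta_k(s_k-\lambda_-)$ are
therefore nonpositive. Since $(v_k)$ is positive and decreasing, summation by parts
gives
\[
O(0)-\omega_L\lambda_-=\sum_{k=1}^Lv_k\beta_k(s_k-\lambda_-)\le0 .
\]
Thus $O(0)/\omega_L$ is a $0$-quantile. Replacing every $s_k$ by this number gives
a solution with $t=0$, which defines the same outcome.

\subsubsection{From Solutions to Perfect Bayesian Equilibria}

Fix a solution. Claimer posts when $P\ge\pi(t)$ and always defends a valid claim,
which is optimal under any belief. If $X=0$, she answers question $k$ with
probability $x_k/x_{k-1}$, where $0/0=0$. At claim $k$, Skeptic's odds for $X=0$
are $x_k/\Lambda$, and he is sure that $X=0$ if $\Lambda=0$. In the latter case,
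questioning to the end is optimal. If $\Lambda=\infty$, accepting is optimal. In
all other cases, his continuation plans $n\ge k$ are ranked by $J(n)$.

\emph{Case $t>0$.} The numbers $tQ_k$ strictly decrease, so $(s_k)$ is
nonincreasing, and $s_1>0$ by \eqref{eq:main}. By \eqref{eq:s}, $(x_k)$ is
nonincreasing. Let Skeptic ask question $k$ if $\Lambda<s_k$ or $\Lambda=0$, and
accept if $\Lambda>s_k$. Since $s_k$ is a $tQ_k$-quantile, he can break the
remaining ties with one private uniform variable so that
\[
z_k=\max\{tQ_k,\PP_0(\Lambda=0)\},
\]
and this equals $tQ_k$ whenever $s_k>0$. His strategy is sequentially rational by
\eqref{eq:J}.

We have $q_mz_m\le z_{m+1}$ for $1\le m<L$. Equality holds if $x_m>0$, because then
$s_{m+1}>0$. By \eqref{eq:A}, $A$ is nonincreasing, and it is constant on
$\{m:x_m>0\}$. All $z_k$ are positive, so Claimer's plans $m\ge k-1$ at question
$k$ are ranked by $A(m)$. Her replies are thus sequentially rational. By
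\eqref{eq:NP}, $\PP_1(N\ge k)=R(z_k)=R(tQ_k)$, and her entry rule is optimal as in
Step 4.

\emph{Case $t=0$.} Now $0<x_0\le\omega_L\lambda_-$. The replies are off the path,
and we redefine them by
\[
x_k=\min\{x_0,\ \lambda_-(\Pi_L/\Pi_k-1)\}.
\]
Let $j$ be the least index with $x_j<x_0$. The numbers given by \eqref{eq:s} then
satisfy $s_k<0$ for $k<j$, $s_j\le\lambda_-$, and $s_k=\lambda_-$ for $k>j$. Let
Skeptic always accept, except that if $\Lambda=\lambda_-$ he questions each claim
$k$ with $j\le k<L$ with probability $q_k$. This is sequentially rational by
\eqref{eq:J}.

After any question, let Claimer believe that $\Lambda=\lambda_-$. If $X=0$, she
strictly prefers to answer the questions $k<j$, and by the computation in
\eqref{eq:A} she is indifferent at the questions $j\le k<L$. Her strategy is
therefore sequentially rational. Since $j\ge1$, the initial claim is always
accepted, and posting is optimal.

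\subsubsection{Existence}

The function
\[
H(t)=\sum_{k=1}^Lw_k\lambda(tQ_k)
\]
is nondecreasing on $(0,1)$. Set $H(0-)=0$ and $H(1+)=\infty$. For fixed
$t\in[0,1]$, the right side of \eqref{eq:main} ranges over the real numbers in
$[H(t-),H(t+)]$. Let $t$ be the supremum of
$\{0\}\cup\{u\in(0,1):H(u)\le O(\pi(u))\}$. Since $O\circ\pi$ is continuous,
$H(t-)\le O(\pi(t))\le H(t+)$. So a solution exists.\qed

\subsection{Proof of Proposition \ref{prop:uninformed}}

Here $R(u)=u$ and $U(t)=(1-t)B_0+t\bar W$. For $t\ge t_0$,
\[
\theta(t)=\frac{\sigma_0-y}{\bar W+y},\qquad\text{where }y=\frac{B_0(1-t)}{t}.
\]
So $\pi$ vanishes on $[0,t_0]$ and then increases strictly to $\pi(1)=\bar\pi$. The
right side of \eqref{eq:main} ranges over $[0,\omega_L]$ if $t=0$, equals
$\omega_L$ if $0<t<1$, and ranges over $[\omega_L,\infty)$ if $t=1$. As $O$ is
strictly decreasing, this gives the four cases. The Type 2 formula for $t$ solves
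$\pi^*U(t)+(1-\pi^*)(B_0-bt)=0$. If $t>0$, then $s_k=1$ for $k\ge2$, and also for
$k=1$ if $t<1$. Now \eqref{eq:x} gives the values of $x_k$.\qed

\subsection{Proof of Theorem \ref{thm:unique}}

Regard $\omega$, $G$ and $V$ as vectors in $\mathbb R^L$. For $t\in(0,1)$, put
$\mu_m=\lambda(tQ_m)-\lambda(tQ_{m+1})\ge0$, so that
$\lambda(tQ_k)=\sum_{m\ge k}\mu_m$. Then
\begin{equation}\label{eq:mu}
H(t)=\mu\cdot\omega,\qquad U'(t)=\mu\cdot G,\qquad U(t)\ge t\,\mu\cdot V .
\end{equation}
The second identity holds for almost every $t$, and for every $t$ if $\lambda$ is
continuous on $(0,1)$. It follows from $U(t)=B_0+\sum_k(W_k-W_{k-1})R(tQ_k)$. The
inequality follows from \eqref{eq:U} and
$R(tQ_k)-R(tQ_{k+1})\ge t(Q_k-Q_{k+1})\lambda(tQ_{k+1})$. On $[t_0,1]$, the
function $\theta$ is absolutely continuous, with
\begin{equation}\label{eq:theta}
\theta'=(b-\theta U')/U .
\end{equation}

\subsubsection{Sufficiency}

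Assume (c). We first show that
\begin{equation}\label{eq:cross}
\theta'(t)>0\quad\text{for almost every }t\in(t_0,1)\text{ with }\theta(t)H(t)<1 .
\end{equation}
For $t\in(t_0,1)$ we have $0<bt-B_0<\sigma_0t$, so \eqref{eq:mu} gives
\[
\theta\,\frac{\mu\cdot V}{\sigma_0}\le\frac{\theta U}{\sigma_0t}
=\frac{bt-B_0}{\sigma_0t}<1 .
\]
If also $\theta H<1$, multiplying \eqref{eq:crit} by $\theta\mu_m$ and summing over
$m$ yields
\[
\theta U'\le b\Bigl(\alpha\,\theta H+(1-\alpha)\,\theta\,
\frac{\mu\cdot V}{\sigma_0}\Bigr)<b .
\]
With \eqref{eq:theta}, this proves \eqref{eq:cross}.

Now take two solutions with $t_1<t_2$, and write $h_i=O(\pi(t_i))$. By
\eqref{eq:main},
\begin{equation}\label{eq:between}
h_1\le H(t)\le h_2\qquad\text{for }t_1<t<t_2 .
\end{equation}
Since $O$ is strictly decreasing, $\theta(t_1)\ge\theta(t_2)$.

Suppose that $\theta(t_1)>0$. Then $t_0<t_1<t_2$, and the bound
$O(\pi)<(1-\pi)/\pi$ gives $\theta(t_2)<1/h_2$. Let $(a,t_2]$ be the largest
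interval of this form inside $(t_1,t_2]$ on which $\theta<1/h_2$. By
\eqref{eq:between} and \eqref{eq:cross}, $\theta$ is strictly increasing on
$[a,t_2]$. Hence $\theta(a)<\theta(t_2)<1/h_2$, and continuity forces $a=t_1$. This
contradicts $\theta(t_1)\ge\theta(t_2)$. Therefore $\pi(t_1)=\pi(t_2)=0$, which
proves (a).

In this situation, \eqref{eq:between} shows that $H=O(0)$ on $(t_1,t_2)$. Each of
the nondecreasing functions $t\mapsto\lambda(tQ_k)$ is then constant there, and its
value $a_k$ is an atom of $\Lambda$ under $\PP_0$. So $O(0)=\sum_kw_ka_k$, which
regularity excludes. For a regular prior and signal, $t$ is therefore unique.

If $t=0$, this determines the outcome. If $t>0$, then $tQ_k\in(0,1)$ for $k\ge2$.
These levels have unique quantiles because the support is an interval. This
determines $s_2,\dots,s_L$, and \eqref{eq:main} determines $s_1$. So (b) holds.

\subsubsection{Necessity}

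Assume that (c) fails. We construct a regular prior and signal with two different
equilibrium thresholds, which refutes both (a) and (b).

Apply the minimax theorem to the $L\times2$ matrix with rows
$(G_m-b\omega_m,\ G_m-bV_m/\sigma_0)$. It gives a probability vector $\mu$ with
\begin{equation}\label{eq:dual}
\max\Bigl\{\mu\cdot\omega,\ \frac{\mu\cdot V}{\sigma_0}\Bigr\}
<\frac{\mu\cdot G}{b}.
\end{equation}
After a small perturbation, all $\mu_m$ are positive. Put $r_k=\sum_{m\ge k}\mu_m$,
so that $r_1>\dots>r_L>0$.

\emph{The signal.} For $t\in(t_0,1)$ and an integrable function $f$ on $[0,1]$, let
\[
I(f)=B_0\int_t^1f+\sum_{k=1}^LW_k\int_{tQ_{k+1}}^{tQ_k}f .
\]
The step function $g=\sum_m\mu_m\mathbf 1_{[tQ_m,1]}$ has $g(tQ_k)=r_k$ and
$I(g)=B_0(1-t)r_1+t\,\mu\cdot V$. Hence $I(g)/(bt-B_0)\to\mu\cdot V/\sigma_0$ as
$t\to1$. By \eqref{eq:dual}, we can fix $t$ so that this ratio is less than
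$\mu\cdot G/b$.

Approximate $g$ in $L^1$ by a continuous, positive, strictly increasing function
$f$ with $f(tQ_k)=r_k$ for $1\le k\le L$, closely enough to preserve that
inequality. Adding $y\max\{u-t,0\}$ to $f(u)$, with $y\ge0$, keeps the listed
properties of $f$ and raises $I(f)$ continuously to infinity as $y$ grows. Since
$\mu\cdot\omega<\mu\cdot G/b$, we can thus arrange that
\begin{equation}\label{eq:sandwich}
\mu\cdot\omega<\frac{I(f)}{bt-B_0}<\frac{\mu\cdot G}{b}.
\end{equation}

Let $\kappa=1/\int_0^1f$. Let Skeptic observe a variable that is uniform on $[0,1]$
if $X=0$ and has density $\kappa f$ if $X=1$. Then $\lambda=\kappa f$ on $(0,1)$,
so $\Lambda$ has no atoms and its support is an interval. This signal is regular
with any prior. At our fixed $t$ we have $U=\kappa I(f)$,
$H=\kappa\,\mu\cdot\omega$ and $U'=\kappa\,\mu\cdot G$. So \eqref{eq:sandwich}
reads
\[
H(t)<1/\theta(t)<U'(t)/b .
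\]
By \eqref{eq:theta}, $\theta'(t)<0$. The function $H$ is continuous and strictly
increasing. We can therefore choose $t_1<t_2$ near $t$ with
\[
\theta(t_1)>\theta(t_2)>0,\qquad 0<H(t_1)<H(t_2)<1/\theta(t_1).
\]

\emph{The prior.} Put $\pi_i=\pi(t_i)$ and $e_i=1/(1+H(t_i))$. The last display
says that
\[
0<\pi_2<\pi_1<e_2<e_1<1 .
\]
Choose a positive density on $[\pi_1,1]$ with mean $e_1$. Extend it by a constant
$c>0$ on $[0,\pi_1)$, and normalize. As $c$ goes from $0$ to $\infty$,
$\EE[P\mid P\ge\pi_2]$ moves continuously from $e_1$ to $(\pi_1+\pi_2)/2<e_2$.
Choose $c$ so that it equals $e_2$. Then $O(\pi(t_i))=H(t_i)$ for $i=1,2$. By
Theorem \ref{thm:main}, both $\pi_1$ and $\pi_2$ are PBE thresholds.\qed

\subsection{Proof of Corollary \ref{cor:simple}}

Let $\bar B=B_0(1+\beta_1/\sigma_0)$. We have $V_1=0$, $G_1=\beta_1+B_1-B_0$ and
$b\omega_1=bw_1=\beta_1+\bar B-B_0$. So if $B_1>\bar B$, then \eqref{eq:crit} fails
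at $m=1$ for every $\alpha$.

Suppose instead that $B_k\le\bar B$ for all $k\ge1$. Lemma \ref{lem:v} gives
$Q_k\le bv_k$, that is, $Q_k\beta_k\le bw_k$. Also,
$B_0+\sum_{k=1}^mQ_k(B_k-B_{k-1})$ is a convex combination of $B_1,\dots,B_m$.
Hence
\[
G_m\le(\bar B-B_0)+\beta_1+\sum_{k=2}^mQ_k\beta_k\le b\sum_{k=1}^mw_k=b\omega_m ,
\]
which is \eqref{eq:crit} with $\alpha=1$.\qed

\subsection{Proof of Theorem \ref{thm:reliability}}

The case $k=L$ holds by the rules of the game. For $k<L$, consider the following
deviation. Whenever Skeptic would accept claim $k$, he instead draws
$N'\in\{k+1,\dots,L\}$, independently of everything else, with
$\PP(N'\ge n)=v_n/v_{k+1}$. This is possible by Lemma \ref{lem:v}. He then asks all
questions up to $N'$ and buys no further information.

On $\mathbf A_k$, let $M'\in\{k,\dots,L\}$ be the last claim that Claimer would
post if Skeptic kept questioning and bought nothing. Play under the deviation agrees
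with that play until Skeptic stops, and $N'$ is independent of $M'$. Being prepared
to ask question $n$ changes his payoff by
\[
d_{n-1}\mathbf 1_{\{M'\ge n-1\}}-(d_{n-1}+\beta_n)\mathbf 1_{\{M'\ge n\}} .
\]
We have $v_nd_{n-1}=\Pi_{n-1}$ and $v_n(d_{n-1}+\beta_n)=\Pi_n$. Averaged over
$N'$, his gain on $\mathbf A_k$ is therefore
\[
\frac1{v_{k+1}}\sum_{n=k+1}^L
\bigl(\Pi_{n-1}\mathbf 1_{\{M'\ge n-1\}}-\Pi_n\mathbf 1_{\{M'\ge n\}}\bigr)
=\frac{\Pi_k-\Pi_L\mathbf 1_{\{M'=L\}}}{v_{k+1}}
\ge\frac{\Pi_k-\Pi_LX}{v_{k+1}} .
\]
Outside $\mathbf A_k$, nothing changes. The deviation is not profitable, so
$\Pi_k\PP(\mathbf A_k)\le\Pi_L\PP(\mathbf A_k,X=1)$.

For sharpness, choose a prior with $\EE[P]<1/\Pi_L<\EE[P\mid P\ge\bar\pi]$. One can
put most of the mass near $0$, a small mass near $1$, and a much smaller uniform
mass on $[0,1]$. By Proposition \ref{prop:uninformed}, the equilibrium with an
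uninformed Skeptic is then of Type 2. Every $\mathbf A_k$ has positive probability,
and $\PP(X=1\mid\mathbf A_k)=1/(1+x_k)=\Pi_k/\Pi_L$.\qed

\subsection{Proof of Corollary \ref{cor:deep}}

If $E=\infty$, then $\omega_L\to\infty$. A solution with $t>0$ has
$s_k\ge\lambda_->0$ for all $k$, so that $O(0)\ge O(\pi(t))\ge\omega_L\lambda_-$.
This is impossible for large $L$.

If $E<\infty$, then $\Pi_L\le e^E$, and Theorem \ref{thm:reliability} gives the
reliability bound. By Theorem \ref{thm:main}, a posted claim receives at least $k$
questions with probability $R(tQ_k)$ if it is valid, and $tQ_kx_{k-1}/x_0$ if it is
invalid. Both are at most $Q_k$. Lemma \ref{lem:v} gives $Q_k\le C/d_{k-1}$ with
$C=\sigma_0e^E\bigl(1+\sup_jB_j/(\sigma_0+\beta_1)\bigr)$.

For an uninformed Skeptic and $t>0$, we have
$R(tQ_L)/R(t)=Q_L\ge\sigma_0v_L\ge\sigma_0/d_{L-1}$.\qed

\end{document}
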